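# Online Frank-Wolfe over Strongly Convex Sets: A Proof by Two Telescoping Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Frank-Wolfe (OFW) replaces the projection in online convex optimization with one linear optimization step per round. For convex losses with bounded gradients, Wan and Zhang (2021) proved that OFW with line search has $O(T^{2/3})$ regret over a compact strongly convex set, where $T$ is the number of rounds. Their proof controls the optimization error of every round by an induction with three cases. In this paper, we give a short, self-contained proof that needs no per-round error bound. The key idea is to bound a single number, the minimum of the final surrogate loss, from both sides by telescoping sums, and to compare the two bounds by Hölder's inequality. For the same algorithm and parameters, we obtain half of the original regret bound. For strongly convex losses with bounded gradients, the same argument recovers both guarantees of their variant SC-OFW, with smaller constants and no additive terms: $O(\sqrt T)$ over compact strongly convex sets and $O(T^{2/3})$ over compact convex sets.

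## Introduction

In online convex optimization (OCO), a player picks a point $\mathbf{x}_t$ of a convex set $\mathcal{K}$ in each of $T$ rounds, and only afterwards learns the convex loss $f_t$ of that round. Performance is measured by the regret

$$R(T)=\sum_{t=1}^T f_t(\mathbf{x}_t)-\min_{\mathbf{x}\in\mathcal{K}}\sum_{t=1}^T f_t(\mathbf{x}).$$

Throughout, $\mathcal{K}$ is compact and the gradients of the losses are bounded. Online gradient descent (Zinkevich 2003) then has $O(\sqrt T)$ regret, but it projects onto $\mathcal{K}$ in every round, which can be expensive. Online Frank-Wolfe (OFW) (Hazan and Kale 2012; Hazan 2016) instead applies one step of the Frank-Wolfe (FW) method (Frank and Wolfe 1956) to a surrogate loss, and has $O(T^{3/4})$ regret. The main theorem of Wan and Zhang (2021) states that OFW with line search attains $O(T^{2/3})$ when $\mathcal{K}$ is strongly convex.

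Most of their proof is spent on showing that the surrogate loss is minimized up to an error of $O(t^{-2/3})$ in every round $t$. This rate has to be guessed, and is then verified by an induction with three cases. The induction combines a stability bound for consecutive minimizers, a lower bound on the gradient norm, and a contraction lemma of Garber and Hazan (2015). However, regret is a sum over rounds, so one may ask whether individual rounds need to be controlled at all.

In this paper, we show that they do not. Let $d_t$ be the distance from $\mathbf{x}_t$ to the minimizer of the $t$-th surrogate. After a harmless shift of the surrogates, round $t$ has two effects:

- The minimum of the surrogate falls by *at most* a constant times $d_t$.
- The value reached by the algorithm falls by *at least* a constant times $d_t^3$.

Both values start at zero, and the algorithm cannot go below the minimum. Hence $\sum_t d_t^3$ is bounded by a multiple of $\sum_t d_t$, and Hölder's inequality finishes the proof. The error induction, its cases, the stability bound and the contraction lemma are no longer needed. We use one lemma, which is proved directly from the definitions.

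Furthermore, the argument applies to the strongly convex variant of OFW (SC-OFW) when the losses are strongly convex. We thus recover all three theorems of Wan and Zhang (2021) at full strength, as Table 1 shows.

| Algorithm | Losses | Set $\mathcal{K}$ | Wan and Zhang (2021) | This work |
|---|---|---|---|---|
| OFW with line search | convex | strongly convex | $\frac{11}{4}G\sqrt{C_1}(T+2)^{2/3}$ | $\frac{11}{8}G\sqrt{C_1}(T+2)^{2/3}$ |
| SC-OFW | strongly convex | strongly convex | $C_2\sqrt{2T}+\frac{C_2\ln T}{2}+GD$ | $\frac12C_2\sqrt{2T}$ |
| SC-OFW | strongly convex | convex | $\frac{3\sqrt2}{8}C_3T^{2/3}+\frac{C_3\ln T}{8}+GD$ | $\frac18C_3T^{2/3}$ |

Table 1: Regret bounds for identical algorithms and parameters, where $D$ bounds the diameter of $\mathcal{K}$ and $G$ bounds the gradients. The constants $C_1,C_2,C_3$ are those of Wan and Zhang (2021), and are given in Theorems 1, 2 and 3.

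## Related Work

This section reviews earlier analyses of OFW and identifies the ideas that we borrow.

The usual analysis maintains a per-round bound on the surrogate error. It goes back to Hazan and Kale (2012), and is used by Hazan (2016) for general sets, by Garber and Hazan (2016) for polytopes, and by Wan and Zhang (2021) for strongly convex sets. Garber and Kretzu (2021), who independently obtained $O(T^{2/3})$ regret for strongly convex losses, use it as well. We know of no earlier proof of the main theorem of Wan and Zhang (2021) by a different method.

The closest work in method is that of Weibel et al. (2026a), who already replace the per-round induction with a potential function. For convex losses over general sets and $T\ge3$, they prove the bound $4\cdot3^{-3/4}GDT^{3/4}$ for OFW with a fixed step-size. Weibel et al. (2026b) extend this proof to several FW steps per round. These results do not exploit the curvature of the set, and the one-step inequality of Weibel et al. (2026a) rests on a sum-of-squares verification found by semidefinite programming. Up to scaling, their potential is the negated minimum of the shifted surrogate, which we also use, plus a squared distance. They also considered adding the surrogate error, but their numerical search gave it weight zero. Our proof can be viewed as keeping that term and dropping the squared distance.

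Our individual ingredients are classical. The first telescoping sum is the be-the-leader argument (Kalai and Vempala 2005). Summing one-step FW inequalities is familiar from nonconvex optimization (Lacoste-Julien 2016) and from dynamic regret with smooth losses (Wan, Zhang, and Song 2023). The perturbed midpoint in the proof of our lemma is adapted from Lemma 1 of Garber and Hazan (2015). Our contribution is to measure FW progress by the distance to the minimizer, so that the two sums can be compared directly.

Other studies address the best achievable rate. Over strongly convex sets, Mhammedi (2022) obtains $\widetilde O(\sqrt T)$ regret with a different algorithm that uses up to two linear optimization steps per round. Over general sets of high dimension, the exponent $3/4$ cannot be improved with a constant number of such steps per round, for deterministic learners (Sinha 2026) or randomized ones (Weibel et al. 2026b). We claim no new rate in $T$.

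## Main Results

We begin with the definitions and assumptions. We then recall the two algorithms of Wan and Zhang (2021) and state their guarantees.

### Preliminaries

The set $\mathcal{K}$ lies in a finite-dimensional Euclidean space $\mathbb{E}$ with norm $\|\cdot\|=\|\cdot\|_2$. We write $\mathbf{g}_t=\nabla f_t(\mathbf{x}_t)$.

**Definition 1** *For $\lambda>0$, a function $f$ is $\lambda$-strongly convex over $\mathcal{K}$ if all $\mathbf{x},\mathbf{y}\in\mathcal{K}$ satisfy*

$$f(\mathbf{y})\ge f(\mathbf{x})+\langle\nabla f(\mathbf{x}),\mathbf{y}-\mathbf{x}\rangle+\frac\lambda2\|\mathbf{y}-\mathbf{x}\|^2.$$

**Definition 2** *For $\alpha_K>0$, a convex set $\mathcal{K}$ is $\alpha_K$-strongly convex if it contains*

$$\gamma\mathbf{x}+(1-\gamma)\mathbf{y}+\gamma(1-\gamma)\frac{\alpha_K}{2}\|\mathbf{x}-\mathbf{y}\|^2\mathbf{u}$$

*whenever $\mathbf{x},\mathbf{y}\in\mathcal{K}$, $\gamma\in[0,1]$ and $\mathbf{u}\in\mathbb{E}$ is a unit vector.*

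The following two assumptions are in force in all statements below.

**Assumption 1** *The set $\mathcal{K}$ is nonempty, compact and convex, with diameter at most $D$, where $D>0$.*

**Assumption 2** *Every $f_t$ is convex, and $\|\mathbf{g}_t\|\le G$, where $G>0$.*

Assumption 2 is the $G$-Lipschitz condition in the form in which Wan and Zhang (2021) use it. For an $\alpha_K$-strongly convex set, we abbreviate

$$\rho=\max\left(D,\frac{4}{\alpha_K}\right).$$

### OFW with Line Search

Given $\eta>0$, OFW uses the surrogate losses

$$F_t(\mathbf{x})=\eta\sum_{\tau=1}^t\langle\mathbf{g}_\tau,\mathbf{x}-\mathbf{x}_\tau\rangle+\|\mathbf{x}-\mathbf{x}_1\|^2,\qquad t=0,\dots,T,\tag{1}$$

and proceeds as in Algorithm 1, with ties broken arbitrarily.

> **Algorithm 1** OFW with Line Search (Wan and Zhang 2021)
>
> Start from any $\mathbf{x}_1\in\mathcal{K}$. For $t=1,\dots,T$:
>
> 1. Play $\mathbf{x}_t$, observe $\mathbf{g}_t$, and form $F_t$.
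> 2. Find $\mathbf{v}_t\in\operatorname{argmin}_{\mathbf{v}\in\mathcal{K}}\langle\nabla F_t(\mathbf{x}_t),\mathbf{v}\rangle$.
> 3. Let $\mathbf{x}_{t+1}$ minimize $F_t$ on the segment $[\mathbf{x}_t,\mathbf{v}_t]$.

Wan and Zhang (2021) write $\langle\mathbf{g}_\tau,\mathbf{x}\rangle$ in place of $\langle\mathbf{g}_\tau,\mathbf{x}-\mathbf{x}_\tau\rangle$, which changes $F_t$ only by a constant. Their line search minimizes the second-order expansion of $F_t$ along the segment, and this expansion is exact. So the iterates are the same as theirs. The benefit of our shift is that $F_t(\mathbf{x}_t)=F_{t-1}(\mathbf{x}_t)$.

Our only lemma says that an FW step makes large progress whenever it starts far from the minimizer.

**Lemma 1** *Let $F$ be the sum of $w\|\cdot\|^2$ and an affine function, where $w>0$, and let $\mathbf{y}$ minimize $F$ over $\mathcal{K}$. Given $\mathbf{x}\in\mathcal{K}$, let $\mathbf{v}$ minimize $\langle\nabla F(\mathbf{x}),\cdot\rangle$ over $\mathcal{K}$, let $\mathbf{x}^+$ minimize $F$ on $[\mathbf{x},\mathbf{v}]$, and put $d=\|\mathbf{x}-\mathbf{y}\|$.*

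*(a) If $\mathcal{K}$ is $\alpha_K$-strongly convex, then $F(\mathbf{x})-F(\mathbf{x}^+)\ge wd^3/\rho$.*

*(b) For any convex $\mathcal{K}$, we have $F(\mathbf{x})-F(\mathbf{x}^+)\ge wd^4/D^2$.*

Part (a) yields the main theorem.

**Theorem 1** *Suppose that $\mathcal{K}$ is $\alpha_K$-strongly convex. For every $\eta>0$, Algorithm 1 satisfies*

$$R(T)\le\frac{D^2}{\eta}+GT\sqrt{\rho\eta G}.\tag{2}$$

*In particular, with $\eta=\frac{D}{2G(T+2)^{2/3}}$ and $C_1=\max\left(4D^2,\frac{4096}{3\alpha_K^2}\right)$,*

$$R(T)\le G\left(2D+\sqrt{\rho D/2}\right)(T+2)^{2/3}\le\frac{11}{8}G\sqrt{C_1}\,(T+2)^{2/3}.\tag{3}$$

Theorem 1 of Wan and Zhang (2021) is the last bound with $11/4$ in place of $11/8$. As in their result, this choice of $\eta$ does not require knowing $\alpha_K$. For fixed $D$ and small $\alpha_K$, the middle expression in (3) grows like $\alpha_K^{-1/2}$, whereas $\sqrt{C_1}$ grows like $\alpha_K^{-1}$.

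### SC-OFW for Strongly Convex Losses

For $\lambda$-strongly convex losses, SC-OFW performs the steps of Algorithm 1 with the surrogates

$$F_t(\mathbf{x})=\sum_{\tau=1}^t\left(\langle\mathbf{g}_\tau,\mathbf{x}-\mathbf{x}_\tau\rangle+\frac\lambda2\|\mathbf{x}-\mathbf{x}_\tau\|^2\right),\qquad t=0,\dots,T.\tag{4}$$

Wan and Zhang (2021) adapted these from Garber and Hazan (2016). We have again shifted them by constants so that $F_t(\mathbf{x}_t)=F_{t-1}(\mathbf{x}_t)$.

**Theorem 2** *Suppose that $\mathcal{K}$ is $\alpha_K$-strongly convex and every $f_t$ is $\lambda$-strongly convex. With $C_2=\max\left(\frac{4(G+\lambda D)^2}{\lambda},\frac{288\lambda}{\alpha_K^2}\right)$, SC-OFW satisfies*

$$R(T)\le\sqrt{\frac{8G^3\rho T}{\lambda}}\le\frac{C_2}{2}\sqrt{2T}.$$

When the set is merely convex, part (b) of Lemma 1 takes the place of part (a).

**Theorem 3** *Suppose that every $f_t$ is $\lambda$-strongly convex. With $C_3=\frac{16(G+\lambda D)^2}{\lambda}$, SC-OFW satisfies*

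$$R(T)\le\frac32\left(\frac{2G^4D^2}{\lambda}\right)^{1/3}T^{2/3}\le\frac{C_3}{8}T^{2/3}.$$

These bounds imply Theorems 2 and 3 of Wan and Zhang (2021), which are listed in Table 1.

## Theoretical Analysis

We first derive the theorems from Lemma 1, and then prove the lemma. For either choice of surrogates, let $\mathbf{y}_t$ minimize $F_t$ over $\mathcal{K}$, with $\mathbf{y}_0=\mathbf{x}_1$, and define

$$d_t=\|\mathbf{x}_t-\mathbf{y}_t\|,\qquad M=-F_T(\mathbf{y}_T).$$

Note that $F_0(\mathbf{y}_0)=F_0(\mathbf{x}_1)=0$. Let $\mathbf{x}^*\in\mathcal{K}$ be a best fixed decision in hindsight.

### Proof of Theorem 1

By the convexity of the losses and (1),

$$\eta R(T)\le\eta\sum_{t=1}^T\langle\mathbf{g}_t,\mathbf{x}_t-\mathbf{x}^*\rangle=\|\mathbf{x}^*-\mathbf{x}_1\|^2-F_T(\mathbf{x}^*)\le D^2+M.\tag{5}$$

To bound $M$ from above, we follow the minimizers. Since $\mathbf{y}_{t-1}$ minimizes $F_{t-1}$,

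$$F_{t-1}(\mathbf{y}_{t-1})-F_t(\mathbf{y}_t)\le F_{t-1}(\mathbf{y}_t)-F_t(\mathbf{y}_t)=\eta\langle\mathbf{g}_t,\mathbf{x}_t-\mathbf{y}_t\rangle\le\eta Gd_t.$$

To bound $M$ from below, we follow the iterates. By Lemma 1(a) with $w=1$,

$$F_{t-1}(\mathbf{x}_t)-F_t(\mathbf{x}_{t+1})=F_t(\mathbf{x}_t)-F_t(\mathbf{x}_{t+1})\ge d_t^3/\rho.$$

Summed over $t=1,\dots,T$, the two left-hand sides telescope to $M$ and to $-F_T(\mathbf{x}_{T+1})\le M$, respectively. Therefore,

$$\frac1\rho\sum_{t=1}^Td_t^3\le M\le\eta G\sum_{t=1}^Td_t.\tag{6}$$

In particular $M\ge0$, and Hölder's inequality gives

$$M^3\le(\eta G)^3\,T^2\sum_{t=1}^Td_t^3\le(\eta G)^3\,T^2\rho M.$$

Hence $M\le\eta GT\sqrt{\rho\eta G}$, which together with (5) proves (2).

Substituting $\eta=\frac{D}{2G(T+2)^{2/3}}$ and using $T\le T+2$ gives the first inequality in (3). The second follows from $D\le\rho\le\sqrt{C_1}/2$ and $2+1/\sqrt2\le11/4$. ∎

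**Remark.** Over a general convex set, Lemma 1(b) replaces the left side of (6) with $\sum_td_t^4/D^2$. Hölder's inequality then gives $M^4\le(\eta G)^4T^3D^2M$, so that $R(T)\le D^2/\eta+GT(\eta GD^2)^{1/3}$. For $\eta=(D/G)(3/T)^{3/4}$, this bound equals $4\cdot3^{-3/4}GDT^{3/4}$. Thus our argument gives, for line search, exactly the constant that Weibel et al. (2026a) found for a fixed step-size.

### Proof of Theorem 2

Now $F_t$ is given by (4). By Definition 1,

$$R(T)\le\sum_{t=1}^T\left(\langle\mathbf{g}_t,\mathbf{x}_t-\mathbf{x}^*\rangle-\frac\lambda2\|\mathbf{x}^*-\mathbf{x}_t\|^2\right)=-F_T(\mathbf{x}^*)\le M.$$

Along the minimizers, we have

$$F_{t-1}(\mathbf{y}_{t-1})-F_t(\mathbf{y}_t)\le F_{t-1}(\mathbf{y}_t)-F_t(\mathbf{y}_t)=\langle\mathbf{g}_t,\mathbf{x}_t-\mathbf{y}_t\rangle-\frac\lambda2d_t^2\le Gd_t.$$

Along the iterates, we still have $F_t(\mathbf{x}_t)=F_{t-1}(\mathbf{x}_t)$. The same two telescoping sums therefore give

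$$\sum_{t=1}^T\big(F_t(\mathbf{x}_t)-F_t(\mathbf{x}_{t+1})\big)\le M\le G\sum_{t=1}^Td_t.\tag{7}$$

By Lemma 1(a) with $w=\lambda t/2$, the left inequality implies $\sum_t td_t^3\le2\rho M/\lambda$. We apply Hölder's inequality to $d_t=t^{-1/3}\cdot t^{1/3}d_t$ and use $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$ to obtain

$$M^3\le G^3\left(\sum_{t=1}^Tt^{-1/2}\right)^2\sum_{t=1}^Ttd_t^3\le\frac{8G^3\rho T}{\lambda}M.$$

This proves the first bound. For the second, $G^2\le\lambda C_2/4$ and $\rho^2\le C_2/(4\lambda)$ give $G^3\rho/\lambda\le(C_2/4)^2$. ∎

### Proof of Theorem 3

Neither $R(T)\le M$ nor (7) used the strong convexity of $\mathcal{K}$. By (7) and Lemma 1(b) with $w=\lambda t/2$, we have $\sum_t td_t^4\le2D^2M/\lambda$. We apply Hölder's inequality to $d_t=t^{-1/4}\cdot t^{1/4}d_t$ and use $\sum_{t=1}^Tt^{-1/3}\le\frac32T^{2/3}$ to obtain

$$M^4\le G^4\left(\sum_{t=1}^Tt^{-1/3}\right)^3\sum_{t=1}^Ttd_t^4\le\left(\frac32\right)^3\frac{2G^4D^2T^2}{\lambda}M.$$

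This proves the first bound. The second follows from $G^4D^2/\lambda\le(G+\lambda D)^6/\lambda^3=(C_3/16)^3$ and $\frac32\cdot2^{1/3}\le2$. ∎

### Proof of Lemma 1

Since $F(\mathbf{x}^+)\le F(\mathbf{x})$, we may assume $d>0$. Write $\mathbf{p}=\nabla F(\mathbf{x})$ and $\Delta=\langle\mathbf{p},\mathbf{x}-\mathbf{v}\rangle$. We have $\mathbf{p}=\nabla F(\mathbf{y})+2w(\mathbf{x}-\mathbf{y})$, and the optimality of $\mathbf{y}$ gives $\langle\nabla F(\mathbf{y}),\mathbf{x}-\mathbf{y}\rangle\ge0$. Together with the choice of $\mathbf{v}$, this yields

$$\Delta\ge\langle\mathbf{p},\mathbf{x}-\mathbf{y}\rangle\ge2wd^2.\tag{8}$$

Suppose that $\sigma\in[0,1]$ satisfies

$$\sigma w\|\mathbf{x}-\mathbf{v}\|^2\le\Delta/2.\tag{9}$$

Comparing $\mathbf{x}^+$ with $\mathbf{x}+\sigma(\mathbf{v}-\mathbf{x})$, we get

$$F(\mathbf{x})-F(\mathbf{x}^+)\ge\sigma\Delta-\sigma^2w\|\mathbf{x}-\mathbf{v}\|^2\ge\sigma\Delta/2\ge\sigma wd^2.$$

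It remains to check (9) for $\sigma=d/\rho$ in part (a) and for $\sigma=d^2/D^2$ in part (b). Both values lie in $[0,1]$, because $d\le D\le\rho$.

For (a), Definition 2 with $\gamma=1/2$ shows that

$$\mathbf{z}=\frac{\mathbf{x}+\mathbf{v}}{2}+\frac{\alpha_K}{8}\|\mathbf{x}-\mathbf{v}\|^2\,\frac{\mathbf{y}-\mathbf{x}}{d}\in\mathcal{K}.$$

By the choice of $\mathbf{v}$ and (8),

$$0\le\langle\mathbf{p},\mathbf{z}-\mathbf{v}\rangle=\frac\Delta2-\frac{\alpha_K}{8d}\|\mathbf{x}-\mathbf{v}\|^2\langle\mathbf{p},\mathbf{x}-\mathbf{y}\rangle\le\frac\Delta2-\frac{\alpha_Kd}{4}\,w\|\mathbf{x}-\mathbf{v}\|^2.$$

Since $d/\rho\le\alpha_Kd/4$, this gives (9).

For (b), $\|\mathbf{x}-\mathbf{v}\|\le D$ and (8) give $\sigma w\|\mathbf{x}-\mathbf{v}\|^2\le wd^2\le\Delta/2$. ∎

## Conclusion and Future Work

We have reproved the three regret bounds of Wan and Zhang (2021), with smaller constants, from one progress inequality, two telescoping sums and Hölder's inequality. The strong convexity of the set enters only through the feasibility of one perturbed midpoint.

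Our proof bypasses their auxiliary lemmas on the surrogate error of each round, and does not reprove them. It would be interesting to know whether cumulative control also suffices for the bandit and distributed variants of OFW.
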